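# The minimax cost of choosing a Lipschitz variable bandwidth in heteroscedastic local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the order of the risk that is lost when the bandwidth function of a $d$-variate local linear estimator must be chosen from the data. A single estimator matches, with leading constant one, the mean squared error of every bandwidth function whose size and slope are at most a small $\varepsilon$ and whose windows hold at least of order $\varepsilon^{-1}\log^2 n$ observations. Relative to the variance-plus-approximation-error bound for that bandwidth, the excess risk is at most of order $\varepsilon^{2/3}$ for $d=1$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ for $d=2$ and $\varepsilon$ for $d\ge3$. The regression function is arbitrary. We assume a design density bounded above and below, sub-Gaussian errors, and an unknown variance function whose local maxima are comparable to its local averages. For smooth kernels with nonnegative Fourier transform and $n\varepsilon^{d+2}\ge\log^2n$, no estimator improves these orders in the worst case.

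**Keywords:** cross-validation; heteroscedasticity; local linear regression; oracle inequality; variable bandwidth.

## 1 Introduction

When the error variance changes with the covariates, so does the best amount of smoothing. Ye, Hyndman and Li (2006) studied multivariate local linear regression with bandwidth $h_n\alpha(X_i)$ and proposed plug-in rules for the function $\alpha$. Their theory treats $\alpha$ as known. In their simulations, the estimated $\alpha$ beat a constant bandwidth in 64–80% of univariate samples but only 52–55% of bivariate samples. We ask how much of the gain from a variable bandwidth survives the need to estimate a whole function.

For a constant bandwidth, cross-validation is asymptotically as good as the best choice (Stone, 1984; Härdle and Marron, 1985). Müller and Stadtmüller (1987), Vieu (1991), Fan and Gijbels (1995) and Fan et al. (1996) developed local selectors, whose asymptotic justification concerns a fixed smooth curve. The rules of Lepski et al. (1997) and Goldenshluger and Nemirovski (1997) adapt to unknown local smoothness, as does the recent rule of Banerjee and Sarkar (2026). They lose constant and logarithmic factors, and tree methods (Donoho, 1997) also lose a factor. Such bounds cannot answer our question, because for smooth functions the gain itself is typically a constant factor. In density estimation, Devroye and Lugosi (2000) showed that an unrestricted variable bandwidth cannot be tuned even to within a constant factor.

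We index the problem by the slope $\varepsilon$ of the bandwidth function. Under the assumptions of Section 2, Theorem 1 gives an oracle inequality with leading constant one for every regression function and all small $\varepsilon$ at once. Its remainder is a standard upper bound on the oracle's risk, multiplied by

$$\rho(\varepsilon)=\begin{cases}\varepsilon^{2/3},&d=1,\\ \varepsilon\sqrt{\log(1/\varepsilon)},&d=2,\\ \varepsilon,&d\ge3.\end{cases}$$

The variance function may be discontinuous or have zeros. Theorem 2 shows, for smooth positive definite kernels and $n\varepsilon^{d+2}\ge\log^2n$, that no estimator has a remainder of smaller order. To our knowledge, these are the first matching bounds for this problem.

The closest general results concern aggregation. Dalalyan and Salmon (2012) and Bellec (2018) prove oracle inequalities with constant one for families of linear smoothers. Rakhlin et al. (2017) bound the regret against a class of fixed functions in terms of its entropy. For a Lipschitz class and sample size $\varepsilon^{-d}$, their upper bounds have our exponents, with a full logarithm when $d=2$. Our candidates depend on the same data that select among them and use many scales at once, and the noise level varies.

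We borrow several ideas. Averaging two candidates follows Audibert (2007) and Dai et al. (2012). For $d\ge2$, $\rho$ is the rate of optimal matching (Ajtai et al., 1984). From that subject we adapt the Fourier argument of Bobkov and Ledoux (2021) and the use of Lipschitz truncation by Ambrosio et al. (2019).

## 2 Local linear regression with a slowly varying bandwidth

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of

$$Y=m(X)+u,\qquad \mathrm E(u\mid X)=0,\qquad \mathrm{Var}(u\mid X=x)=\sigma^2(x),$$

where $X$ has density $f$ on $[0,1]^d$ and $\bar\sigma^2=\sup\sigma^2\in(0,\infty)$. Write $|x|$ for the maximum norm. A dyadic cube $Q$ has side $\ell_Q$ and contains $n_Q$ design points. Let $Q^*$ be the concentric closed cube of side $5\ell_Q$, intersected with $[0,1]^d$, and put $\sigma_Q^2=\sup_{Q^*}\sigma^2$. We assume that, for some $A\ge1$,

- **(A1)** $A^{-1}\le f\le A$;
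- **(A2)** $\mathrm E(e^{su}\mid X)\le\exp\{As^2\sigma^2(X)\}$ for all real $s$;
- **(A3)** $\sigma_Q^2\le A\,\ell_Q^{-d}\int_Q\sigma^2$ for every dyadic cube $Q\subset[0,1]^d$.

Condition (A3) holds for every measurable $\sigma$ that is bounded above and away from zero. By equivalence of norms, it also holds when $\sigma^2$ is a nonnegative polynomial, with $A$ depending only on $d$ and the degree. So it places no bound on the ratio of the largest variance to the smallest. It does imply $\sigma_Q>0$, since $Q^*$ contains the parent of $Q$. Every variance function simulated by Ye et al. (2006) is within a factor of nine of a quadratic.

The kernel $K\in C^2(\mathbb R^d)$ is even, nonnegative and supported in $[-1,1]^d$, with $K(0)>0$, $\int K=1$ and $\int zz^TK(z)\,dz=\mu_2I$. Put $K_t(z)=t^{-d}K(z/t)$. For a positive function $h$, let $\hat m_h(x)$ be the intercept in the regression of $Y_j$ on $X_j-x$ with weights $K_{h(X_j)}(X_j-x)$. This is the estimator of Ye et al. (2006). Both theorems below also hold for the weights $K_{h(x)}(X_j-x)$.

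The risk of an estimator $\check m$ is

$$R(\check m)=\frac1n\sum_{i=1}^n\mathrm E\big[\{\check m(X_i)-m(X_i)\}^2\mid X_1,\dots,X_n\big],$$

and $R(h)=R(\hat m_h)$. Remainders are measured in units of $\bar R(h)=n^{-1}\sum_ir_i$, where

$$r_i=\frac{1}{nh^d(X_i)}\Big[\sup_{B_i}\sigma^2+\min_\beta\sum_{X_j\in B_i}\{m(X_j)-m(X_i)-\beta^T(X_j-X_i)\}^2\Big]$$

and $B_i=\{x\in[0,1]^d:|x-X_i|\le2h(X_i)\}$. This is the usual sum of a variance bound and a squared local approximation error.

Let $\mathcal H_n(\varepsilon)$ be the class of positive functions $h$ with

$$|h(x)-h(y)|\le\varepsilon|x-y|,\qquad h\le\varepsilon,\qquad nh^d\ge\varepsilon^{-1}\log^2n .$$

These classes increase with $\varepsilon$, and the values of one member may differ by a power of $n$.

Let $\mathcal D$ be the event that every dyadic cube with $n\ell_Q^d\ge\log^{3/2}n$ satisfies

$$\frac{n\ell_Q^d}{2A}\le n_Q\le2An\ell_Q^d,\qquad \sum_{X_i\in Q}\sigma^2(X_i)\ge\frac{n\ell_Q^d\sigma_Q^2}{2A^2}.\tag{1}$$

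Throughout, $c$ and $C$ are positive constants that depend only on $d$, $K$ and $A$. Chernoff's inequality gives $\mathrm P(\mathcal D^c)\le Cn\exp(-c\log^{3/2}n)$.

Section 3 defines two estimators from the data and a penalty constant $\lambda$. The estimator $m^\dagger$ uses one selected bandwidth function, and $\tilde m$ averages the fits from two. Our main results follow, with proofs in the Appendix.

**Theorem 1** *Assume (A1)–(A3). There are $\varepsilon_0$, depending only on $d$, and $\lambda_0,n_0$, depending only on $d,K,A$, with the following property. Let $\lambda\ge\lambda_0$ and $n\ge n_0$. On $\mathcal D$, for every $m$, every $\varepsilon\le\varepsilon_0$ and every $h\in\mathcal H_n(\varepsilon)$,*

1. $R(\tilde m)\le R(h)+C\lambda\rho(\varepsilon)\bar R(h)$; *and*
2. $R(m^\dagger)\le R(h)+C\{\lambda^{-1}+\lambda\rho(\varepsilon)\}\bar R(h)$.

Write $\mathrm E_{\mathcal D}$ for expectation over the design given $\mathcal D$, and $\hat K(\omega)=\int e^{i\omega^Tz}K(z)\,dz$.

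**Theorem 2** *Suppose that $K$ is infinitely differentiable with $\hat K\ge0$, that $f=1$, and that $u$ is standard normal and independent of $X$. There are $\varepsilon_1,n_1$, depending only on $d$ and $K$, with the following property. Let $n\ge n_1$, $\varepsilon\le\varepsilon_1$ and $n\varepsilon^{d+2}\ge\log^2n$. For every estimator $\check m$ there are a smooth $m$ and a nonrandom $h\in\mathcal H_n(\varepsilon)$, with $h\ge c\varepsilon$, such that*

$$\mathrm E_{\mathcal D}R(\check m)\ge\mathrm E_{\mathcal D}R(h)+c\,\rho(\varepsilon)\,\mathrm E_{\mathcal D}\bar R(h).$$

The self-convolution of a smooth radial density with small support is such a kernel. For the kernels and the range of $\varepsilon$ in Theorem 2, the two theorems give

$$\inf_{\check m}\ \sup\ \frac{\mathrm E_{\mathcal D}R(\check m)-\mathrm E_{\mathcal D}R(h)}{\mathrm E_{\mathcal D}\bar R(h)}\asymp\rho(\varepsilon).$$

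The supremum is over bounded $m$, models satisfying (A1)–(A3), and $h\in\mathcal H_n(\varepsilon)$. This regret therefore vanishes exactly when the permitted slope tends to zero. Lemma 5 shows that $R(h)\le C\bar R(h)$, so Theorem 2 also bounds the worst ratio of the risks themselves below by $1+c\rho(\varepsilon)$.

## 3 Using the data to choose the bandwidth function

### 3.1 Candidate bandwidths

Write $\rho=\rho(\varepsilon)$. Let $\Lambda$ be the power of two in $[\rho^{-1/d},2\rho^{-1/d})$, and put

$$\delta=\varepsilon\Lambda,\qquad \Gamma=\sum_{k\in\{0,\dots,\Lambda-1\}^d}\frac{\Lambda^2}{1+|k|^2}.$$

The order of $\Gamma$ is $\Lambda^2$, $\Lambda^2\log\Lambda$ and $\Lambda^d$ for $d=1$, $d=2$ and $d\ge3$ respectively. Hence, for small $\varepsilon$,

$$\Lambda^{-d}\asymp\rho,\qquad \varepsilon^2\Gamma\asymp\rho,\qquad \delta^2\le4\rho,\qquad \varepsilon\le\rho\le\varepsilon^{2/3}.\tag{2}$$

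Fix a power of two $\varepsilon_0$ such that (2) holds and $\delta\le1/16$ for all $\varepsilon\le\varepsilon_0$.

Take $\varepsilon=2^{-j}\le\varepsilon_0$ and $h\in\mathcal H_n(\varepsilon)$. Label each dyadic cube by

$$t_Q=\varepsilon\ell_Q\big\lceil \sup\nolimits_Qh/(\varepsilon\ell_Q)\big\rceil .$$

Starting from $[0,1]^d$, split $Q$ into its $2^d$ children whenever $\ell_Q>\Lambda t_Q$. This gives a finite tree $T$, whose leaves we call *blocks*. Divide each block into $\Lambda^d$ equal cubes, called *cells*, and set $g=t_P$ on each cell $P$.

A *candidate* is a step function $g$ obtained in this way, together with its $\varepsilon$ and its labelled tree. There are finitely many candidates.

### 3.2 The selection criterion

Let $Y$, $m$ and $u$ also denote the vectors of values at the design points. We use the Euclidean norm and inner product on $\mathbb R^n$, and a subscript $Q$ restricts them to the indices with $X_i\in Q$.

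Let $S_t$ be the matrix of leave-one-out local linear fits with constant bandwidth $t$. Put $\dot S_t=t\,\partial_tS_t$ and $\ddot S_t=t^2\partial_t^2S_t$. The fit $F_g$ of a candidate has $i$th entry $(S_{g(X_i)}Y)_i$. For a block $Q$, let $I_Q=[(1-2\delta)t_Q,t_Q]$ and

$$\hat\sigma_Q^2=\frac{\|Y-S_{t_Q}Y\|_Q^2}{n_Q},\qquad J_Q=\|\dot S_{t_Q}Y\|_Q^2+\frac1{2\delta t_Q}\int_{I_Q}\|\ddot S_\tau Y\|_Q^2\,d\tau .$$

Our criterion is penalized cross-validation:

$$\mathcal C(g)=\|Y-F_g\|^2+\lambda\Pi(g),\qquad \Pi(g)=\sum_{\text{blocks }Q}(\hat\sigma_Q^2+\rho J_Q).$$

Each block is charged for its own noise level and for the sensitivity of its fit to the bandwidth.

Let $\hat g$ minimize $\mathcal C$, and let $(\hat g_1,\hat g_2)$ minimize

$$\mathcal C(g_1)+\mathcal C(g_2)-\tfrac14\|F_{g_1}-F_{g_2}\|^2$$

over all pairs of candidates. The estimates at the design points are

$$m^\dagger=F_{\hat g},\qquad \tilde m=\tfrac12(F_{\hat g_1}+F_{\hat g_2}).$$

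## 4 Smooth regression functions

In the setting of Ye et al. (2006), $\bar R$ and $R$ have the same order, so Theorem 1 bounds the ratio of the risks.

**Corollary 1** *Assume (A1)–(A3), fix $\lambda\ge\lambda_0$ and put $h_n=n^{-1/(d+4)}$. Let $m\in C^2([0,1]^d)$, and let $f$ and $\sigma$ be continuous and positive. Then*

1. *for each positive Lipschitz function $\alpha$, $R(\tilde m)/R(h_n\alpha)\le1+O(\rho(h_n))$ on $\mathcal D$; and*
2. $$n^{4/(d+4)}R(\tilde m)\le\int\inf_{a>0}\Big[\tfrac14\mu_2^2a^4\{\Delta m(x)\}^2+\frac{\sigma^2(x)\int K^2}{a^df(x)}\Big]f(x)\,dx+o_p(1).$$

The relative loss in part 1 is $O(n^{-2/15})$ in univariate regression and $O(n^{-1/6}\sqrt{\log n})$ in bivariate regression. Part 2 says that the whole first-order gain is recovered, even where the optimal bandwidth formula is infinite. The bias involves the Laplacian $\Delta m$, as in Ruppert and Wand (1994). It should replace the sum of all Hessian entries in Ye et al. (2006).

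Theorem 2 covers $\varepsilon=h_n$. Its regression function depends on $n$, so it does not assert that these rates are optimal for a fixed $m$.

## 5 Summary

Under (A1)–(A3), the cost of competing with every bandwidth in $\mathcal H_n(\varepsilon)$ is at most of order $\rho(\varepsilon)\bar R(h)$. This needs no knowledge of $\varepsilon$, $m$, $f$ or $\sigma$ beyond a bound on $A$. For the kernels and slopes in Theorem 2, the order is minimax, and it is the same as when the errors are known to be homoscedastic.

The remainder involves $\bar R(h)$, which can be much larger than $R(h)$ when the bias cancels. The constants have not been tuned for practical use, and we give no fast algorithm for the minimization.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We condition on a design in $\mathcal D$ and take $n$ large.

We first record the geometry of a candidate. On the closure of any dyadic cube, $0\le t_Q-h\le2\varepsilon\ell_Q$. The root has label $\varepsilon$, and if $Q'$ is the parent of $Q$, then

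$$t_{Q'}-t_Q\in\{0,1,2,3,4\}\,\varepsilon\ell_Q .\tag{3}$$

The root is split, so every block satisfies

$$\tfrac12\Lambda t_Q<\ell_Q\le\Lambda t_Q\le\delta,\qquad (1-2\delta)t_Q\le h\le g\le t_Q\ \text{ on }Q .$$

Its cells have sides in $(t_Q/2,t_Q]$, and so $|g-h|\le3\varepsilon h$.

Call a family of cubes *sparse* if each enlargement $Q^*$ meets at most $C$ of the other enlargements. On the enlargement of a block, $|h-t_Q|\le4\delta t_Q\le t_Q/4$. Blocks whose enlargements meet therefore have comparable sides, and the same holds for cells. Hence the blocks of a candidate are sparse, and so are its cells.

**Lemma 1** *Let $x\in[0,1]^d$, $t\le1$ and $nt^d\ge2^{-d}\log^2n$. Put $z_j=(X_j-x)/t$. Suppose that weights $\kappa_j\in[0,C]$ vanish for $|z_j|>2$ and, with at most one exception, are at least $c$ for $|z_j|\le c$. Then the weighted local linear fit at $x$ is $\sum_jw_jY_j$, where*

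$$\sum_jw_j=1,\qquad\sum_jw_jz_j=0,\qquad|w_j|\le C/(nt^d).$$

*If two such systems of weights differ by at most $\eta$, their coefficients $w_j$ differ by at most $C\eta/(nt^d)$. The entries of $S_t,\dot S_t,\ddot S_t$ are bounded by $C/(nt^d)$, and vanish if $i=j$ or $|X_i-X_j|>t$.*

*Proof.* With $p_j=(1,z_j^T)^T$,

$$w_j=(nt^d)^{-1}\kappa_je_1^TM^{-1}p_j,\qquad M=(nt^d)^{-1}\sum_j\kappa_jp_jp_j^T .$$

By (1), at most $Cnt^d$ terms are nonzero. Take a dyadic cube containing $x$, of side comparable to $t$, on which $|z_j|\le c$. An affine function attains its largest absolute value on this cube at a vertex. It keeps at least half that value on the corner subcube of one quarter the side. By (1), this subcube contains at least $cnt^d$ points, so $M\ge cI$.

The bounds now follow from the formula for $w_j$. For the derivatives, take $\kappa_j=K(tz_j/\tau)1(j\ne i)$ and differentiate at $\tau=t$. ∎

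These three matrices have bounded absolute row and column sums, and hence bounded operator norms. The same is true of the matrix defining $F_g$, since a nonzero $(i,j)$ entry forces $h(X_i)\asymp h(X_j)$.

Write $O_e(s)$ for a nonnegative variable $\zeta$ with $\mathrm E\exp\{\zeta/(Cs)\}\le2$. Equivalently, $(\mathrm E\zeta^q)^{1/q}\le Cqs$ for all $q\ge2$. By Minkowski's inequality, weighted means and weighted root mean squares of $O_e(s)$ variables are $O_e(s)$.

**Lemma 2** *Let $Z=a+Bu$, where $a$ and $B$ are nonrandom, $\|B\|_{\rm op}\le C$, and both involve only indices with $\sigma(X_j)\le s$. Put $v=\mathrm E\|Z\|^2$. Then*

$$\big|\|Z\|^2-v\big|\le v/2+O_e(s^2).\tag{4}$$

*If $B$ has zero diagonal, then for each $\theta\in(0,1]$,*

$$|\langle u,Z\rangle|\le\theta\|Z\|^2+O_e(s^2/\theta).\tag{5}$$

*The $O_e$ terms depend only on the errors with those indices.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\eta$ has independent centred coordinates with bounded sub-Gaussian norms, then with probability at least $1-2e^{-x}$,

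$$|\eta^TH\eta-\mathrm E\eta^TH\eta|\le C(\|H\|_F\sqrt x+\|H\|_{\rm op}x).$$

Write $u=\Sigma\eta$ with $\Sigma=\mathrm{diag}\{\sigma(X_j)\}$, so that $v=\|a\|^2+\|B\Sigma\|_F^2$. The matrices $\Sigma B^TB\Sigma$ and $\Sigma B\Sigma$ have Frobenius norms at most $Cs\sqrt v$ and operator norms at most $Cs^2$. The vectors $\Sigma B^Ta$ and $\Sigma a$ have norms at most $Cs\sqrt v$.

So each left side is at most $C(s\sqrt{vx}+s^2x)$ with probability at least $1-4e^{-x}$. Young's inequality gives (4), and also $|\langle u,Z\rangle|\le\theta v/2+O_e(s^2/\theta)$. Together these give (5). ∎

The next lemma makes block-by-block bounds uniform over candidates while keeping the local noise levels. Put $V(g)=\sum_{\text{blocks}}\sigma_Q^2$.

**Lemma 3** *Let $\zeta(\varepsilon,Q,t)=O_e(1)$ depend only on the errors in $Q^*$. There is $\Xi\ge0$ with $\mathrm E\,\Xi\le C$ such that, for all candidates $g$ and all sparse families $\mathcal F$ of nodes of the tree of $g$,*

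$$\sum_{Q\in\mathcal F}\sigma_Q^2\,\zeta(\varepsilon,Q,t_Q)\le CV(g)+\bar\sigma^2\Xi .$$

*Proof.* A sparse family splits into boundedly many subfamilies, each with disjoint enlargements. Independence and Hölder's inequality then give $\mathrm E\exp(\chi^{-1}\sum_{\mathcal F}\zeta)\le2^{|\mathcal F|}$ for a constant $\chi$.

Fix $\varepsilon=2^{-j}$. Consider pairs $(T',\mathcal F')$, where $T'$ is a labelled subtree of a candidate's tree that contains the root, and $\mathcal F'\subset T'$ is sparse. By (3), at most $b^k$ pairs have $|T'|=k$, where $b$ depends only on $d$. Define

$$e^{\Xi/\chi}=1+\sum_{j,T',\mathcal F'}2^{-j}(4b)^{-|T'|}\exp\Big(\chi^{-1}\sum_{\mathcal F'}\zeta\Big).$$

Then $\mathrm Ee^{\Xi/\chi}\le2$, and $\sum_{\mathcal F'}\zeta\le C(|T'|+j)+\Xi$ for all pairs.

The value $\sigma_Q$ cannot increase from parent to child. So for $0<s<\bar\sigma^2$, the set $T_s=\{Q\in T:\sigma_Q^2>s\}$ is a subtree containing the root. Apply the last bound to $(T_s,\mathcal F\cap T_s)$ and integrate over $s$:

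$$\sum_{\mathcal F}\sigma_Q^2\zeta\le C\sum_{Q\in T}\sigma_Q^2+Cj\bar\sigma^2+\bar\sigma^2\Xi .$$

By (A3) and a geometric sum,

$$\sum_{Q\in T}\sigma_Q^2\le A\int\sigma^2(x)\sum_{Q\in T:\,x\in Q}\ell_Q^{-d}\,dx\le2AV(g).$$

Finally, blocks have sides at most $\delta\le2\varepsilon^{1/3}$, so $V(g)\ge\delta^{-d}\int\sigma^2\ge cj\bar\sigma^2$. ∎

**Lemma 4** *There is $C_0\ge1$, depending only on $d,K,A$, with the following property. For each candidate $g_0$ and $\theta\in(0,1]$, there is $\Xi\ge0$ with $\mathrm E\,\Xi\le C$ such that, for all candidates $g$,*

$$2\langle u,F_g-F_{g_0}\rangle\le\theta\|F_g-F_{g_0}\|^2+\theta^{-1}\{C_0\Pi(g)+\bar\sigma^2\Xi\}.$$

*Proof.* Write $F_{g_0}=S^0Y$ and $D=F_g-F_{g_0}$. Fix a block $Q$ of $g$, with label $t$. On $Q$, let $Z'=S^0u$ if $Q$ lies in a cell of $g_0$, and let $Z'=0$ otherwise. Then

$$D=U+Z-Z',\qquad U=F_g-S_tY,\qquad Z=S_tY-S^0Y+Z'.$$

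If $Q$ lies in no cell of $g_0$, it is a union of smaller cells of $g_0$, and so $g_0\le\ell_Q$ on $Q$. In both cases, therefore, $Z$ involves only errors in $Q^*$. Apply (5) with $\theta/6$, and use $\|Z\|_Q^2\le3(\|D\|_Q^2+\|U\|_Q^2+\|Z'\|_Q^2)$. This gives

$$2\langle u,D\rangle_Q-\theta\|D\|_Q^2\le\{2\langle u,U\rangle_Q+\|U\|_Q^2\}+\{\|Z'\|_Q^2-2\langle u,Z'\rangle_Q\}+O_e(\sigma_Q^2/\theta).\tag{6}$$

*The term $U$.* We claim that

$$2\langle u,U\rangle_Q+\|U\|_Q^2\le C\rho J_Q+O_e(\sigma_Q^2),\tag{7}$$

where the last term depends on $g$ only through $(\varepsilon,Q,t)$.

For each cell $P\subset Q$ of $g$, put $\phi_P=t_P/t-1$. Then $|\phi_P|\le2\delta$, and the values on adjacent cells differ by at most $2\varepsilon$. Taylor's formula gives, on $P$,

$$U=\phi_P\dot S_tY+\int_{I_Q}\frac{(\tau-t_P)_+}{\tau^2}\,\ddot S_\tau Y\,d\tau .$$

The weight in the integral is at most $C\delta/t$. Hence $\|U\|_Q^2\le C\delta^2J_Q\le C\rho J_Q$. Next apply (5) with $\theta=1$ to $\ddot S_\tau Y$ on each cell. The integral then contributes at most $C\delta^2\{J_Q+\Lambda^dO_e(\sigma_Q^2)\}$ to $\langle u,U\rangle_Q$. By (2), this has the form required in (7).

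For the linear term, let $\{\varphi_k\}$, $k\in\{0,\dots,\Lambda-1\}^d$, be the orthonormal discrete cosine basis on the grid of cells. It satisfies $|\varphi_k|\le C\Lambda^{-d/2}$. It diagonalizes the graph Laplacian, with eigenvalues at least $|k|^2/\Lambda^2$. So the coefficients of $\phi$ satisfy

$$\sum_k\nu_k\hat\phi_k^2\le C\varepsilon^2\Lambda^d,\qquad \nu_k=(1+|k|^2)/\Lambda^2 .$$

Put $\eta_k=\Lambda^{d/2}\sum_P\varphi_k(P)\langle u,\dot S_tY\rangle_P$. By the Cauchy–Schwarz inequality and (2),

$$\Big|\sum_P\phi_P\langle u,\dot S_tY\rangle_P\Big|\le C\varepsilon\Big(\sum_k\frac{\eta_k^2}{\nu_k}\Big)^{1/2}\le C\Big(\sum_k\frac{\rho\,\eta_k^2}{\Gamma\nu_k}\Big)^{1/2}.$$

The weights $1/(\Gamma\nu_k)$ sum to one. Inequality (5) with $\theta=\sqrt\rho$ gives $\sqrt\rho\,|\eta_k|\le C\rho J_Q+O_e(\sigma_Q^2)$. This proves (7).

*The term $Z'$.* The blocks of $g$ that lie in cells of $g_0$ exactly tile those cells of $g_0$ that are nodes of $T$. These nodes form a sparse family. For a cell $P$ of $g_0$, the entries of $S^0u$ in $P$ involve only errors in $P^*$, and $\mathrm E\|S^0u\|_P^2\le C\sigma_P^2$ by Lemma 1. Lemma 2 therefore gives

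$$\|S^0u\|_P^2+2|\langle u,S^0u\rangle_P|=O_e(\sigma_P^2).$$

Sum (6) over the blocks. Apply Lemma 3 once to the blocks and once to these cells, to obtain

$$2\langle u,D\rangle-\theta\|D\|^2\le C\rho\sum_QJ_Q+\theta^{-1}\{CV(g)+\bar\sigma^2\Xi_1\},\qquad\mathrm E\,\Xi_1\le C .$$

*The term $V(g)$.* Since $S_t$ has zero diagonal, (1) gives

$$\mathrm E\|Y-S_tY\|_Q^2\ge\sum_{X_i\in Q}\sigma^2(X_i)\ge cn_Q\sigma_Q^2 .$$

By (4), $\sigma_Q^2\le C\hat\sigma_Q^2+n_Q^{-1}O_e(\sigma_Q^2)$. As $n_Q\ge c\log^2n$, Lemma 3 gives

$$V(g)\le C\sum_Q\hat\sigma_Q^2+C(\log n)^{-2}\{V(g)+\bar\sigma^2\Xi_2\},\qquad\mathrm E\,\Xi_2\le C.$$

For large $n$, the multiple of $V(g)$ on the right can be absorbed on the left. The lemma follows. ∎

**Lemma 5** *Let $g_0$ be the candidate built from $\varepsilon$ and $h\in\mathcal H_n(\varepsilon)$. Then $\mathrm E\{\hat m_h(X_i)-m(X_i)\}^2\le Cr_i$, and*

$$n^{-1}\mathrm E\|F_{g_0}-m\|^2\le R(h)+C\varepsilon\bar R(h),\qquad \mathrm E\,\Pi(g_0)+\bar\sigma^2\le C\rho\,n\bar R(h).$$

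*Proof.* Fix $i$, and put $t=h(X_i)$ and $z_j=(X_j-X_i)/t$. Suppose that coefficients $w_j$ vanish outside $B_i$, are bounded by $\eta/(nt^d)$, and satisfy $\sum w_jz_j=0$. The Cauchy–Schwarz inequality gives

$$\mathrm E\Big[\sum_jw_j\{Y_j-m(X_i)\}\Big]^2\le C\eta^2r_i .\tag{8}$$

Let $G_i$ be the fit at $X_i$ that uses all observations and the constant bandwidth $g_0(X_i)$. After multiplication by $t^d$, the kernel weights of $G_i$ and of either version of $\hat m_h(X_i)$ equal $K(z_j)+O(\varepsilon)$ and satisfy Lemma 1. So (8) gives the first assertion, and also $\mathrm E\{G_i-\hat m_h(X_i)\}^2\le C\varepsilon^2r_i$. The mean squared errors of these two fits thus differ by at most $C\varepsilon r_i$.

The deletion formula for least squares gives $G_i=wY_i+(1-w)(F_{g_0})_i$, where $0\le w\le C/(nt^d)\le C\varepsilon/\log^2n$. Since $u_i$ is independent of $(F_{g_0})_i$,

$$\mathrm E\{G_i-m(X_i)\}^2=(1-w)^2\,\mathrm E\{(F_{g_0})_i-m(X_i)\}^2+w^2\sigma^2(X_i).\tag{9}$$

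This proves the bound for $F_{g_0}$.

For a block $Q$, put $r_Q=\sum_{X_i\in Q}r_i$. The rows of $\dot S_\tau$ and $\ddot S_\tau$ annihilate affine functions. So (8) gives $\mathrm EJ_Q\le Cr_Q$ and $\mathrm E\hat\sigma_Q^2\le\sigma_Q^2+Cr_Q/n_Q$. By (1) and (2), $n_Q\ge c/\rho$ and

$$r_Q\ge(nt_Q^d)^{-1}\sum_{X_i\in Q}\sigma^2(X_i)\ge c\sigma_Q^2/\rho .$$

Sum over the blocks and use $\bar\sigma^2\le V(g_0)$. ∎

### Proof of Theorem 1

Round $\varepsilon$ up to a power of two, which at most doubles $\rho$. Let $g_0$ be the candidate built from $h$, and put $\lambda_0=4C_0$. Write $F_0,F_1,F_2$ for the fits of $g_0,\hat g_1,\hat g_2$.

Compare the minimizing pair with $(\hat g_1,g_0)$ and with $(\hat g_2,g_0)$, and average the two inequalities:

$$\tfrac12\{\mathcal C(\hat g_1)+\mathcal C(\hat g_2)\}-\tfrac14\|F_1-F_2\|^2\le\mathcal C(g_0)-\tfrac18\sum_{k=1}^2\|F_k-F_0\|^2 .$$

By the parallelogram law, the left side is $\|Y-\tilde m\|^2+\frac\lambda2\sum_k\Pi(\hat g_k)$. Substituting $Y=m+u$ gives

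$$\|\tilde m-m\|^2\le\|F_0-m\|^2+\lambda\Pi(g_0)+\frac12\sum_{k=1}^2\Big\{2\langle u,F_k-F_0\rangle-\tfrac14\|F_k-F_0\|^2-\lambda\Pi(\hat g_k)\Big\}.$$

By Lemma 4 with $\theta=1/4$, each term in braces is at most $4\bar\sigma^2\Xi$. Taking expectations and applying Lemma 5 proves part 1.

For part 2, take $\theta=C_0/\lambda\le1/4$. The inequality $\mathcal C(\hat g)\le\mathcal C(g_0)$ and Lemma 4 give

$$\|m^\dagger-m\|^2\le\|F_0-m\|^2+\theta\|m^\dagger-F_0\|^2+\lambda\{\Pi(g_0)+\bar\sigma^2\Xi\}.$$

Use $\|m^\dagger-F_0\|^2\le2\|m^\dagger-m\|^2+2\|F_0-m\|^2$, rearrange, and apply Lemma 5. ∎

### Proof of Corollary 1

For some $L$ and all large $n$, $h_n\alpha\in\mathcal H_n(Lh_n)$. On $\mathcal D$, Taylor's formula gives $r_i=O(h_n^4)$ uniformly in $i$. Each fit has $O(nh_n^d)$ nonzero coefficients, which sum to one, so its variance is at least of order $h_n^4$. Thus $\bar R(h_n\alpha)=O(R(h_n\alpha))$, and part 1 follows.

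Let $\Psi(x,a)$ be the expression in square brackets in part 2. At an interior point $x$, the conditional mean squared error with constant bandwidth $ah_n$ is $h_n^4\{\Psi(x,a)+o_p(1)\}$. This is the expansion of Ruppert and Wand (1994, Theorem 2.1). For continuous $f$ and $\sigma$, it follows from the law of large numbers applied to the weights in Lemma 1. The comparison of weights in Lemma 5, identity (9) and bounded convergence on $\mathcal D$ give

$$h_n^{-4}R(h_n\alpha)\to\int\Psi(x,\alpha(x))f(x)\,dx\quad\text{in probability.}$$

By strict convexity, the minimizer of $\Psi(x,\cdot)$ over $[1/L,L]$ is continuous in $x$. Approximate it uniformly by Lipschitz functions, apply part 1, and let $L\to\infty$. ∎

## Appendix B: Proof of Theorem 2

We choose a prior under which a constant bandwidth is almost the Bayes rule. We then show that a bandwidth function chosen with knowledge of $m$ improves on it by a fraction of order $\rho$.

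Put $t=a\varepsilon$ and $N=nt^d$, where $a\in(0,1/2)$ is fixed at the end. Until then, $c$ and $C$ do not depend on $a$. Take $\varepsilon_1\le\min\{\varepsilon_0,(a/2)^d\}$ small, and define $\Lambda,\delta,\Gamma$ as in Section 3.1. Since $n\varepsilon^{d+2}\ge\log^2n$, the quantities $N^{-1/2}$, $(Nt)^{-1}$ and $t^{-1}\mathrm P(\mathcal D^c)$ are $o(\varepsilon)$ as $n\to\infty$, uniformly in $\varepsilon$.

### The prior

Let $\mathcal L=2\pi t\mathbb Z^d\setminus\{0\}$ and $s=\hat K/(1-\hat K)$. Let

$$W(z)=\sum_{\omega\in\mathcal L}W_\omega e^{i\omega^Tz}$$

be the real stationary centred Gaussian field with $\mathrm E|W_\omega|^2=t^ds(\omega)$. It has period $1/t$, and $\operatorname{av}$ denotes the average over a period. Set $m(x)=N^{-1/2}W(x/t)$. Expectations now include the prior.

The function $\hat K$ decays rapidly, and $1-\hat K(\omega)\ge c\min(1,|\omega|^2)$. Hence $\mathrm EW(z)^2\le C/t$, and each derivative of $W$ of positive order has variance bounded uniformly in $t$. By Sobolev embedding, $W$ is smooth, and

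$$\Omega(z)=\sup_{|v|\le3}|W(z+v)-W(z)|$$

satisfies $\mathrm E\,\Omega(z)^2\le C$. Poisson summation and Parseval's identity give

$$t^d\sum_{\mathcal L}\hat K=K(0)-t^d,\qquad t^d\sum_{\mathcal L}\hat K^2=\int K^2-t^d .\tag{10}$$

### The risk of an arbitrary estimator

In the real orthonormal trigonometric basis $\{\varphi\}$ of $[0,1]^d$, the coefficients of $m$ are independent, with variances $s(\omega)/n$. Condition on observations $2,\dots,n$. The posterior variance of a coefficient is at least its value when all other coefficients are revealed, which is $\{n/s+\sum_{j\ge2}\varphi(X_j)^2\}^{-1}$. By Jensen's inequality, the mean of this is at least $(n/s+n)^{-1}=\hat K/n$.

Let $V_1$ be the posterior variance of $m(X_1)$ given $X_1$ and those observations. Then $N\mathrm EV_1\ge K(0)-t^d$ by (10), and $V_1\le C/(Nt)$. Observing $Y_1$ reduces the posterior variance to $V_1/(1+V_1)$. By symmetry in the observations, every estimator satisfies

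$$N\,\mathrm E\{1_{\mathcal D}R(\check m)\}\ge K(0)-t-o(\varepsilon).\tag{11}$$

### The risk of a bandwidth function

Let $\phi$ have period $1/t$, with $|\phi|\le1/2$, Lipschitz constant at most $\varepsilon$ and $\operatorname{av}\phi=0$. It may depend on $W$ but not on the data. Then $h(x)=t\{1+\phi(x/t)\}$ belongs to $\mathcal H_n(\varepsilon)$. Put $p(v)=(1,v^T)^T$ and

$$\kappa_z(v)=K_{1+\phi(z+v)}(v),\qquad K_z^\phi=\kappa_z\,e_1^T\Big(\int\kappa_zpp^T\Big)^{-1}p,$$

$$\mathcal R(\phi)=\operatorname{av}_z\Big[\Big(\int K_z^\phi(v)\{W(z+v)-W(z)\}\,dv\Big)^2+\int(K_z^\phi)^2\Big].$$

Fix $W$, and condition on $X_1=tz$ at distance more than $2t$ from the boundary. Then $N$ times the conditional mean squared error at $X_1$ is

$$(e_1^TM_1^{-1}b_1)^2+e_1^TM_1^{-1}M_2M_1^{-1}e_1 .$$

Here $M_1$, $M_2$ and $b_1$ are $N^{-1}$ times the sums of $\kappa_zpp^T$, $\kappa_z^2pp^T$ and $\kappa_zp\{W(z+\cdot)-W(z)\}$ over the points $X_j/t-z$.

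These sums differ from the corresponding integrals by $O(N^{-1/2})$ in root mean square, with an extra factor $\Omega(z)$ for $b_1$. On $\mathcal D$, the quantities $M_1^{-1}$, $M_2$ and $b_1/\Omega(z)$ are bounded. Replacing the sums by integrals therefore changes the expectation on $\mathcal D$ by at most $CN^{-1/2}\{1+\Omega(z)^2\}$.

On $\mathcal D$ we also have $Nr_i\le C\{1+\Omega(X_i/t)^2\}$ for every $i$. By Lemma 5, this controls the boundary layer, whose volume is at most $Ct$. Hence

$$N\,\mathrm E\{1_{\mathcal D}R(h)\}\le\mathrm E\mathcal R(\phi)+Ct+o(\varepsilon),\qquad N\,\mathrm E\{1_{\mathcal D}\bar R(h)\}\le C.\tag{12}$$

Since $K_z^0=K$, (10) gives

$$\mathrm E\mathcal R(0)=t^d\sum_{\mathcal L}\hat K(1-\hat K)+\int K^2=K(0).$$

We now expand $\mathcal R$ about $\phi=0$. Put $b=K*W-W$ and $\dot K=\partial_\tau K_\tau|_{\tau=1}$. Let $L_z$ be the $K$-weighted least squares affine approximation to $W(z+\cdot)$. The first variation of the fit at $z$ is

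$$\int\phi(z+v)\dot K(v)\{W(z+v)-L_z(v)\}\,dv .$$

So the squared bias has first variation $\operatorname{av}(\phi\xi)$, where

$$\xi(y)=2\int b(y-v)\dot K(v)\{W(y)-L_{y-v}(v)\}\,dv .$$

The first variation of the variance term is linear in $\phi$ and translation invariant. It is thus a multiple of $\operatorname{av}\phi=0$. The second derivative of $K_z^\phi$ with respect to $\phi$ is bounded in the supremum norm. Therefore

$$\mathrm E\mathcal R(\phi)\le K(0)+\mathrm E\operatorname{av}(\phi\xi)+C\eta^2\tag{13}$$

whenever $|\phi|\le\eta$ for a nonrandom $\eta$. For the weights $K_{h(x)}$, take $\kappa_z=K_{1+\phi(z)}$ and $\xi=2b\,(\dot K*W)$; the rest of the proof is unchanged.

### The spectrum of $\xi$

We can write

$$\xi(y)=\sum_{\omega,\omega'}q(\omega,\omega')W_\omega W_{\omega'}e^{i(\omega+\omega')^Ty},$$

where $q$ is symmetric, bounded and continuous, and depends only on $K$. Since $\dot K$ annihilates affine functions,

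$$q(\omega,-\omega)=2\{\hat K(\omega)-1\}\,\omega^T\nabla\hat K(\omega).$$

Along any ray, $\hat K$ starts at one and tends to zero. So $q(\omega,-\omega)\ne0$ at some $\omega\ne0$ with $s(\omega)>0$. By the Gaussian fourth moment formula and continuity, the Fourier coefficients of $\xi$ satisfy

$$\mathrm E|\xi_\nu|^2=2t^{2d}\sum_{\omega,\,\nu-\omega\in\mathcal L}|q(\omega,\nu-\omega)|^2s(\omega)s(\nu-\omega)\ge ct^d$$

for $\nu\in\mathcal L$ with $|\nu|\le c$, once $t$ is small.

Let $\psi$ be the periodic solution of $(\Lambda^{-2}-\Delta)\psi=\xi-\operatorname{av}\xi$. Put

$$G=(\nabla\psi^T\nabla\psi+\Lambda^{-2}\psi^2)^{1/2},\qquad \gamma^2=\mathrm E\operatorname{av}G^2<\infty .$$

Since $t\Lambda\le1$, Parseval's identity gives, for small $\varepsilon$,

$$\gamma^2=\sum_{\nu\in\mathcal L}\frac{\mathrm E|\xi_\nu|^2}{\Lambda^{-2}+\nu^T\nu}\ge c\int_{C/\Lambda\le|\nu|\le c}\frac{d\nu}{|\nu|^2}\ge c\Lambda^{-d}\Gamma .$$

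By (2), $\varepsilon\gamma\ge c\rho$. The fields $\psi$ and $\nabla\psi$ are stationary and quadratic in Gaussian variables. Equivalence of moments for such variables gives $\mathrm E\operatorname{av}G^4\le C\gamma^4$.

### A Lipschitz bandwidth that gains $c\rho$

Let $G^\sharp\ge G$ be the Hardy–Littlewood maximal function of $G$. We use two standard facts:

$$\operatorname{av}(G^\sharp)^4\le C\operatorname{av}G^4,\qquad |\psi(y)-\psi(z)|\le C|y-z|\{G^\sharp(y)+G^\sharp(z)\}.$$

For the second, see Hajłasz (1996).

On the set $\mathcal E=\{G^\sharp\le L\gamma\}$, the function $\psi$ is $CL\gamma$-Lipschitz and bounded by $L\gamma\Lambda$. McShane's extension, followed by truncation, gives a periodic $\tilde\psi$ that has these two bounds everywhere and equals $\psi$ on $\mathcal E$. (Take $\tilde\psi=0$ if $\mathcal E$ is empty.) The gradients of $\tilde\psi$ and $\psi$ agree almost everywhere on $\mathcal E$. Integrating by parts,

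$$\begin{aligned}\operatorname{av}\{\tilde\psi(\xi-\operatorname{av}\xi)\}&=\operatorname{av}(\nabla\tilde\psi^T\nabla\psi+\Lambda^{-2}\tilde\psi\psi)\\&\ge\operatorname{av}G^2-C\operatorname{av}\{1_{\mathcal E^c}(G^\sharp)^2\}\\&\ge\operatorname{av}G^2-C(L\gamma)^{-2}\operatorname{av}G^4 .\end{aligned}$$

For a large constant $L$, the expectation of this is at least $\gamma^2/2$.

Set $\phi=-\beta\varepsilon(\tilde\psi-\operatorname{av}\tilde\psi)/\gamma$. For a small constant $\beta>0$, this function is $\varepsilon$-Lipschitz and $|\phi|\le2L\beta\delta\le1/2$. By (2) and (13),

$$\mathrm E\mathcal R(\phi)\le K(0)-\tfrac12\beta\varepsilon\gamma+C\beta^2\delta^2\le K(0)-(c\beta-C\beta^2)\rho .$$

Fix $\beta$ so that $c_1=c\beta-C\beta^2>0$. Then (11) and (12) give

$$N\,\mathrm E\big[1_{\mathcal D}\{R(\check m)-R(h)\}\big]\ge c_1\rho-Ca\varepsilon-o(\varepsilon).$$

Since $\rho\ge\varepsilon$, we can choose $a$, and then $n_1$, so that the right side is at least $c_1\rho/2$. With the second bound in (12),

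$$\mathrm E\big[1_{\mathcal D}\{R(\check m)-R(h)-c\rho\bar R(h)\}\big]>0 .$$

This inequality must hold conditionally on some realization of $W$. That realization supplies the required $m$ and $h$. ∎
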